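\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Deterministic Error Estimate for Weighted BPDN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Wang and Wang on robust signal recovery by the weighted Basis Pursuit De-Noising (BPDN) with Partially Known Support Information (PKSI). Existing proofs reach its condition on the Restricted Isometry Constant (RIC) by writing the tail of the error as a convex combination of sparse vectors. Our proof needs no such decomposition. We minimize an auxiliary function under a cap on the number of nonzero entries, observe that the cap cannot be attained, and read off a dual certificate. The theorem follows under the original condition, with an error estimate that is simpler than the original one and never larger.
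\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} basic task of Compressed Sensing (CS), see, e.g., \cite{CT,FR}, is to reconstruct a nearly sparse signal $\widehat{\bm{x}}\in\mathbb{R}^{n}$ from the data
\begin{align}\label{model}
\bm{b}=A\widehat{\bm{x}}+\bm{z},\qquad\|\bm{z}\|_{2}\leq\epsilon,
\end{align}
where $A\in\mathbb{R}^{m\times n}$ is known and the noise $\bm{z}$ is not. Sometimes one also has a guess $K\subseteq[n]\triangleq\{1,\dots,n\}$ of the support of $\widehat{\bm{x}}$, called Partially Known Support Information (PKSI). It is then natural to fix $w\in[0,1]$, to put
\begin{align*}
\|\bm{x}\|_{\bm{w},1}\triangleq w\sum_{i\in K}|x_{i}|+\sum_{i\notin K}|x_{i}|,
\end{align*}
and to solve the weighted Basis Pursuit De-Noising (BPDN) problem
\begin{align}\label{bpdn}
\min_{\bm{x}\in\mathbb{R}^{n}}\|\bm{x}\|_{\bm{w},1}+\frac{1}{2\lambda}\|\bm{b}-A\bm{x}\|_{2}^{2},\qquad\lambda>0.
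\end{align}

The constrained version of \eqref{bpdn} was analyzed through the Restricted Isometry Property (RIP) by Friedlander \emph{et al.} \cite{FMSY}. In the unweighted case, Cai and Zhang \cite{CZ} obtained the recovery condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp for $t\geq4/3$, and Chen \emph{et al.} \cite{CLW} found its weighted form. Wang and Wang \cite[Theorem 1]{WW} then proved an explicit error estimate for \eqref{bpdn} under the condition of \cite{CLW}.

The difficult part of their theorem is a robust null space inequality \cite[Lemma 2]{WW}, whose main step is referred there to earlier work. The proofs known to us of such an inequality at this threshold all follow \cite{CZ}. This includes the streamlined one of Ranjan and Vidyasagar \cite{RV}, the matrix version in \cite{WZW}, and the recent treatment by Zhang \cite{RYZ}. In this method, one splits the tail of the error at a threshold and represents its small part as a convex combination of sparse vectors, by the polytope lemma \cite[Lemma 1.1]{CZ}. One then applies the RIP to families of test vectors with a tuned parameter, averages by a quadratic identity, and solves the resulting inequality.

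The contribution of this paper is a proof that replaces all of these steps by the first-order conditions at a single auxiliary minimizer. The passage from the null space inequality to the error estimate is also reduced to a few lines. No result from CS is assumed.

Several ingredients have precedents. Dual certificates are classical, see \cite{Fuchs}, and Cand\`es and Tao \cite{CT} built them from restricted isometry assumptions by an infinite sequence of corrections. Counting the nonzero entries of an $\ell_{1}$-penalized minimizer through its optimality conditions is the usual way to show that LASSO solutions are sparse, see, e.g., \cite{ZH,FTZ,Foucart}, and \cite{McRae} for matrices. That a minimizer which does not attain its cap solves the uncapped convex problem is a familiar principle in low-rank optimization \cite{JBAS}. To our knowledge, what is new is that these ideas, applied to the function \eqref{Phi} below, give exactly the threshold of \cite{CZ}.

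\section{Notations and Preliminaries}
For $S\subseteq[n]$, the vector $\bm{h}_{S}$ agrees with $\bm{h}$ on $S$ and vanishes on $S^{c}$. The number of nonzero entries of $\bm{h}$ is written $\|\bm{h}\|_{0}$.

\begin{definition}
The matrix $A$ has the RIP of order $N$ with constant $\delta\in[0,1)$ if
\begin{align}\label{rip}
(1-\delta)\|\bm{x}\|_{2}^{2}\leq\|A\bm{x}\|_{2}^{2}\leq(1+\delta)\|\bm{x}\|_{2}^{2}\quad\text{whenever }\|\bm{x}\|_{0}\leq N.
\end{align}
The least such $\delta$ is the Restricted Isometry Constant (RIC) $\delta_{N}$. For non-integer $N$, $\delta_{N}$ means $\delta_{\lceil N\rceil}$.
\end{definition}

Inequality \eqref{rip} says that the principal submatrices of $A^{\top}A-I$ of size at most $N$ have their eigenvalues in $[-\delta,\delta]$. As they are symmetric,
\begin{align}\label{rip-op}
\|(A^{\top}A\bm{x})_{T}-\bm{x}\|_{2}\leq\delta\|\bm{x}\|_{2}\quad\text{whenever }\operatorname{supp}(\bm{x})\subseteq T,\ |T|\leq N.
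\end{align}

Throughout, $k\geq1$ is an integer and $E\subseteq[n]$ is any set with $|E|\leq k$. The choice made in \cite{WW} is the support of a best $k$-term approximation of $\widehat{\bm{x}}$. Write $|K|=\rho k$ and $|E\cap K|=\alpha\rho k$, and put
\begin{align*}
\theta&=w+(1-w)\sqrt{1+\rho-2\alpha\rho},\qquad
d=\begin{cases}\max\{1,\,1+\rho-2\alpha\rho\},&w<1,\\ 1,&w=1,\end{cases}\\
\eta&=\|\widehat{\bm{x}}_{E^{c}}\|_{\bm{w},1}=w\|\widehat{\bm{x}}_{E^{c}}\|_{1}+(1-w)\|\widehat{\bm{x}}_{K^{c}\cap E^{c}}\|_{1}.
\end{align*}
These agree with the quantities in \cite{WW}, since the maximum above equals $1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$. Note that $dk$ is an integer.

The proof rests on two lemmas. The first is the routine comparison of objective values, as in \cite{FMSY} and \cite[Lemma 1]{WW}.

\begin{lemma}\label{lem-basic}
Assume \eqref{model}, let $\bm{x}^{\sharp}$ solve \eqref{bpdn}, and put $\bm{h}=\bm{x}^{\sharp}-\widehat{\bm{x}}$. Let $F$ index the $dk$ entries of $\bm{h}$ of largest magnitude, with $F=[n]$ if $dk>n$. Then
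\begin{align}\label{basic}
\|A\bm{h}\|_{2}^{2}-2\epsilon\|A\bm{h}\|_{2}\leq2\lambda\left(2\eta+\theta\sqrt{k}\|\bm{h}_{F}\|_{2}-\|\bm{h}_{F^{c}}\|_{1}\right).
\end{align}
\end{lemma}

\begin{IEEEproof}
The left-hand side is at most $\|\bm{z}-A\bm{h}\|_{2}^{2}-\|\bm{z}\|_{2}^{2}$, which by the optimality of $\bm{x}^{\sharp}$ is at most $2\lambda(\|\widehat{\bm{x}}\|_{\bm{w},1}-\|\bm{x}^{\sharp}\|_{\bm{w},1})$. With $U=(E\setminus K)\cup(K\setminus E)$, the triangle inequality on $E$ and on $E^{c}$ gives
\begin{align*}
\|\widehat{\bm{x}}\|_{\bm{w},1}-\|\bm{x}^{\sharp}\|_{\bm{w},1}&\leq2\eta+\|\bm{h}_{E}\|_{\bm{w},1}-\|\bm{h}_{E^{c}}\|_{\bm{w},1}\\
&=2\eta+w\|\bm{h}_{E}\|_{1}+(1-w)\|\bm{h}_{U}\|_{1}-\|\bm{h}_{E^{c}}\|_{1}.
\end{align*}
Here $|E|\leq k\leq dk$ and $|U|\leq(1+\rho-2\alpha\rho)k$, and the latter is at most $dk$ if $w<1$. By the Cauchy--Schwarz inequality and the choice of $F$, the two middle terms sum to at most $\theta\sqrt{k}\|\bm{h}_{F}\|_{2}$. Finally, $\|\bm{h}_{E^{c}}\|_{1}\geq\|\bm{h}_{F^{c}}\|_{1}$.
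\end{IEEEproof}

\begin{lemma}\label{lem-key}
Let $S\subseteq[n]$, let $s\geq1$ be an integer, and suppose that $A$ has the RIP of order $|S|+s$ with constant $\delta$. Then every $\bm{h}\in\mathbb{R}^{n}$ satisfies
\begin{align}\label{key}
\|\bm{h}_{S}\|_{2}\leq\frac{\|A\bm{h}\|_{2}}{\sqrt{1-\delta}}+\frac{\beta_{2}}{\sqrt{s}}\|\bm{h}_{S^{c}}\|_{1},\quad\text{where }\beta_{2}=\frac{\delta}{\sqrt{1-\delta^{2}}}.
\end{align}
\end{lemma}

\begin{remark}
In \cite[Lemma 2]{WW}, the coefficient of $\|A\bm{h}\|_{2}$ is
\begin{align}\label{beta1}
\beta_{1}=\frac{2}{(1-\delta)\sqrt{1+\delta}}=\frac{2}{\sqrt{1-\delta^{2}}}\cdot\frac{1}{\sqrt{1-\delta}},
\end{align}
which is at least twice the one in \eqref{key}. The latter cannot be lowered, as is seen from $A=\sqrt{1-\delta}\,I$ and $\bm{h}=\bm{h}_{S}\neq\bm{0}$.
\end{remark}

\begin{IEEEproof}
We may assume $\bm{h}_{S}\neq\bm{0}$. Put $\bm{v}=\bm{h}_{S}/\|\bm{h}_{S}\|_{2}$ and $\mu=\beta_{2}/\sqrt{s}$.

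\textbf{Step 1 (minimize under a cap)}: Let $\bm{u}$ minimize
\begin{align}\label{Phi}
\Phi(\bm{x})=\tfrac{1}{2}\|A\bm{x}\|_{2}^{2}-\langle\bm{v},\bm{x}\rangle+\mu\|\bm{x}_{S^{c}}\|_{1}\quad\text{subject to}\quad\|\bm{x}_{S^{c}}\|_{0}\leq s.
\end{align}
It exists because the feasible set is closed and $\Phi(\bm{x})\geq\frac{1-\delta}{2}\|\bm{x}\|_{2}^{2}-\|\bm{x}\|_{2}$ on it. Put $\bm{q}=A^{\top}A\bm{u}$, $J=\operatorname{supp}(\bm{u})\setminus S$ and $T=S\cup J$. The coordinates in $T$ can be varied freely, and the corresponding partial derivatives of $\Phi$ exist at $\bm{u}$. They therefore vanish, that is,
\begin{align}\label{kkt}
\bm{q}_{S}=\bm{v},\qquad q_{i}=-\mu\operatorname{sgn}(u_{i})\quad(i\in J).
\end{align}
In particular,
\begin{align}\label{energy}
\|A\bm{u}\|_{2}^{2}=\langle\bm{q},\bm{u}\rangle=\langle\bm{v},\bm{u}\rangle-\mu\|\bm{u}_{J}\|_{1}\leq\|\bm{u}_{S}\|_{2}.
\end{align}

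\textbf{Step 2 (the cap is not attained)}: By \eqref{rip-op}, $\|\bm{q}_{T}-\bm{u}\|_{2}^{2}\leq\delta^{2}\|\bm{u}\|_{2}^{2}$. Expanding the square and using \eqref{kkt} and \eqref{energy}, we get
\begin{align*}
1+\mu^{2}|J|+(1-\delta^{2})\|\bm{u}_{J}\|_{2}^{2}\leq2\|\bm{u}_{S}\|_{2}-(1-\delta^{2})\|\bm{u}_{S}\|_{2}^{2}\leq\frac{1}{1-\delta^{2}}=1+\mu^{2}s,
\end{align*}
where the second inequality is $2y-cy^{2}\leq1/c$ for $c>0$. If $|J|=s$, this forces $\bm{u}_{J}=\bm{0}$, although $\bm{u}_{J}$ has $s\geq1$ nonzero entries. Hence $|J|<s$.

\textbf{Step 3 (read off the certificate)}: By Step 2, $\bm{u}$ stays feasible when any one coordinate $i\notin T$ is changed from $0$ to $\tau\in\mathbb{R}$. This changes $\Phi$ by $\tau q_{i}+\mu|\tau|+O(\tau^{2})$, so $|q_{i}|\leq\mu$. Together with \eqref{kkt}, this shows $\|\bm{q}_{S^{c}}\|_{\infty}\leq\mu$, and thus
\begin{align*}
\|\bm{h}_{S}\|_{2}=\langle\bm{q}_{S},\bm{h}\rangle=\langle A\bm{u},A\bm{h}\rangle-\langle\bm{q}_{S^{c}},\bm{h}\rangle\leq\|A\bm{u}\|_{2}\|A\bm{h}\|_{2}+\mu\|\bm{h}_{S^{c}}\|_{1}.
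\end{align*}
By \eqref{energy} and \eqref{rip}, $\|A\bm{u}\|_{2}^{2}\leq\|\bm{u}\|_{2}\leq\|A\bm{u}\|_{2}/\sqrt{1-\delta}$. Hence $\|A\bm{u}\|_{2}\leq1/\sqrt{1-\delta}$, and \eqref{key} follows.
\end{IEEEproof}

\section{Main Results}
We can now state the recovery theorem. Its second assertion is \cite[Theorem 1]{WW}, with the constants given there.

\begin{theorem}\label{thm}
Assume \eqref{model} and let $\bm{x}^{\sharp}$ solve \eqref{bpdn}. Suppose that, for some $t>d$,
\begin{align}\label{cond}
\delta\triangleq\delta_{tk}<\sqrt{\frac{t-d}{t-d+\theta^{2}}},
\end{align}
and that $\theta$ and $\epsilon$ are not both zero.\footnote{If $\theta=\epsilon=0$, the constants of \cite{WW} are undefined. The theorem may then be applied with any $\epsilon>0$.} Take any $\beta\geq1/\sqrt{1-\delta}$, and put $r=\sqrt{t-d}$, $\gamma=r-\theta\beta_{2}$ and $B=\theta\sqrt{k}\beta\lambda+\epsilon$. Then $\gamma>0$ and
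\begin{align}\label{main}
\|\bm{x}^{\sharp}-\widehat{\bm{x}}\|_{2}\leq M\left(\eta+\frac{B^{2}}{\lambda}\right),
\end{align}
where
\begin{align}\label{M}
M=\frac{2\beta\lambda}{B}+\frac{r+2\beta_{2}}{\sqrt{k}\gamma}=\frac{(2+\theta)r\sqrt{k}\beta\lambda+(r+2\beta_{2})\epsilon}{\sqrt{k}\gamma B}.
\end{align}
In particular, the choice $\beta=\beta_{1}$ from \eqref{beta1} yields
\begin{align}\label{original}
\|\bm{x}^{\sharp}-\widehat{\bm{x}}\|_{2}\leq C_{1}\left(w\|\widehat{\bm{x}}_{E^{c}}\|_{1}+(1-w)\|\widehat{\bm{x}}_{K^{c}\cap E^{c}}\|_{1}\right)+C_{2},
\end{align}
where, with $r_{1}=\sqrt{t-1}$,
\begin{align*}
C_{1}=\frac{2\sqrt{k}\beta_{1}f_{1}\lambda+2f_{2}\epsilon}{r\sqrt{k}\gamma B},\qquad
C_{2}=\frac{\sqrt{k}\beta_{1}f_{3}\lambda+(\sqrt{d}\beta_{2}^{2}+f_{2})\epsilon}{r_{1}\sqrt{k}\gamma\lambda}\,B,
\end{align*}
and
\begin{align*}
f_{1}&=\theta\sqrt{d}\beta_{2}^{2}+r(\sqrt{d}+2\theta)\beta_{2}+(2+\theta)rr_{1},\\
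f_{2}&=\sqrt{d}\beta_{2}^{2}+2(r+r_{1})\beta_{2}+rr_{1},\\
f_{3}&=2\big(r\sqrt{d}-\theta(r_{1}-r)\big)\beta_{2}+(4+\theta)rr_{1}.
\end{align*}
\end{theorem}

\begin{remark}[\textbf{Recovery Condition}]
Condition \eqref{cond} is that of \cite{CLW,WW}, and for $w=1$ it is that of \cite{CZ}. Lemma \ref{lem-key} also reproves the exact recovery theorem of \cite{CZ}. Indeed, for $A\bm{h}=\bm{0}$, $|S|=k$ and $s=\lceil tk\rceil-k$, it gives
\begin{align*}
\|\bm{h}_{S}\|_{1}\leq\sqrt{k}\|\bm{h}_{S}\|_{2}\leq\frac{\beta_{2}}{\sqrt{t-1}}\|\bm{h}_{S^{c}}\|_{1}.
\end{align*}
The last coefficient is less than $1$ precisely when $\delta_{tk}<\sqrt{(t-1)/t}$, and the null space property \cite[Ch.~4]{FR} then holds.
\end{remark}

\begin{remark}[\textbf{Error Estimate}]
For $\beta=\beta_{1}$, the proof shows that $M\leq C_{1}/2$ and $MB^{2}/\lambda\leq C_{2}$. The parameter choices discussed in \cite{WW} can be read directly from \eqref{main}.

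\textbf{Case 1)}: If $\lambda=\epsilon/\sqrt{k}$, then $B=(\theta\beta+1)\epsilon$, so
\begin{align*}
\|\bm{x}^{\sharp}-\widehat{\bm{x}}\|_{2}\leq\left(\frac{2\beta}{\theta\beta+1}+\frac{r+2\beta_{2}}{\gamma}\right)\left(\frac{\eta}{\sqrt{k}}+(\theta\beta+1)^{2}\epsilon\right).
\end{align*}

\textbf{Case 2)}: If $\theta>0$ and $\epsilon\leq\lambda$, which covers both $\epsilon=\lambda$ and $\epsilon=0$, then $\theta\beta\leq B/(\sqrt{k}\lambda)\leq\theta\beta+1$, so
\begin{align*}
\|\bm{x}^{\sharp}-\widehat{\bm{x}}\|_{2}\leq\frac{(2+\theta)r}{\theta\gamma}\left(\frac{\eta}{\sqrt{k}}+(\theta\beta+1)^{2}\sqrt{k}\lambda\right).
\end{align*}
\end{remark}

\begin{IEEEproof}
Condition \eqref{cond} says that $\theta^{2}\delta^{2}<r^{2}(1-\delta^{2})$, that is, $\gamma>0$. Take $\bm{h}$ and $F$ as in Lemma \ref{lem-basic}, and put $a=\|A\bm{h}\|_{2}$ and $\ell=\|\bm{h}_{F^{c}}\|_{1}/(r\sqrt{k})$. Lemma \ref{lem-key}, with $S=F$ and $s=\lceil tk\rceil-dk\geq r^{2}k>0$, gives
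\begin{align}\label{head}
\|\bm{h}_{F}\|_{2}\leq\beta a+\beta_{2}\ell.
\end{align}
Inserting this into \eqref{basic}, we obtain $a^{2}-2Ba+2\lambda\sqrt{k}\gamma\ell\leq4\lambda\eta$. Since $a^{2}\geq4Ba-4B^{2}$, it follows that
\begin{align}\label{linear}
\frac{B}{2\lambda}\,a+\frac{\sqrt{k}\gamma}{2}\,\ell\leq\eta+\frac{B^{2}}{\lambda}.
\end{align}
The choice of $F$ implies $\|\bm{h}_{F^{c}}\|_{\infty}\leq\|\bm{h}_{F}\|_{2}/\sqrt{k}$. Bounding the tail as in \cite{CZ}, we get
\begin{align*}
\|\bm{h}\|_{2}^{2}\leq\|\bm{h}_{F}\|_{2}^{2}+\|\bm{h}_{F^{c}}\|_{\infty}\|\bm{h}_{F^{c}}\|_{1}\leq\|\bm{h}_{F}\|_{2}^{2}+r\ell\|\bm{h}_{F}\|_{2}\leq\left(\|\bm{h}_{F}\|_{2}+\frac{r\ell}{2}\right)^{2}.
\end{align*}
Thus $\|\bm{h}\|_{2}\leq\beta a+\frac{1}{2}(r+2\beta_{2})\ell$ by \eqref{head}. Both terms on the left of \eqref{linear} are nonnegative, so \eqref{linear} bounds $a$ and $\ell$ separately, and substituting these bounds gives \eqref{main}.

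It remains to compare constants for $\beta=\beta_{1}$, which is admissible by \eqref{beta1}. Dropping nonnegative terms, we have
\begin{align*}
f_{1}&\geq(2+\theta)rr_{1},\qquad f_{2}\geq(r+2\beta_{2})r_{1},\\
f_{3}&=2r(\sqrt{d}+\theta)\beta_{2}+2r_{1}\gamma+(2+\theta)rr_{1}\geq(2+\theta)rr_{1}.
\end{align*}
By the second expression in \eqref{M} and $r_{1}\geq r$, these give $C_{1}\geq2(r_{1}/r)M\geq2M$ and $C_{2}\geq MB^{2}/\lambda$. Hence \eqref{main} implies \eqref{original}.
\end{IEEEproof}

\section{Conclusion}
We have reproved the deterministic recovery theorem of Wang and Wang for the weighted BPDN, over its whole range of parameters and with no loss in the constants. The convex decomposition used in earlier proofs is replaced by the observation that the minimizer of \eqref{Phi} never attains its sparsity cap. The same observation gives the best coefficient of $\|A\bm{h}\|_{2}$ in the robust null space inequality, and a short proof that the Cai--Zhang condition suffices for exact recovery.

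\end{document}
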